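# Recovering the Root from a Constant Stepsize Stochastic Approximation Run with Decision-Dependent Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation with constant stepsize $\alpha$ and decision-dependent Markovian noise has a stationary bias. We ask how accurately the root of the mean field can be recovered by an arbitrary estimator that sees $n$ iterates and noise states. Suppose the kernels contract in Wasserstein distance by a factor $e^{-\lambda}$ and the $d$-dimensional update contains a Gaussian perturbation. We show that the root can be estimated consistently at a fixed stepsize, but at no polynomial rate. For large $n$, the minimax error has exact order $\alpha\sqrt{\log n}\,\exp(-\sqrt{2\lambda\log n/d})$. Under the Poisson–Gâteaux condition WD$^*$ of Hadavi, Mou, Samsonov and Wai, it is $\alpha^{4/3}\exp(-\sqrt{8\lambda\log n/(3d)})$ up to a factor $\sqrt{\log n}$. We also find the rate for every integer order of kernel smoothness. Polynomial rates return when the kernel is Lipschitz in total variation. Without the perturbation, two roots at distance of order $\alpha$ can generate the same run.

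## 1 Introduction

Stochastic approximation (SA) seeks the root $\theta^*$ of a mean field that can only be sampled (Robbins and Monro, 1951). In stateful performative prediction and related problems, the samples come from an environment that reacts to the learner's decisions and remembers them (Brown et al., 2022; Li and Wai, 2022). The mean field is then $\bar g(\theta)=\int g(\theta,x)\,\pi_\theta(dx)$, where $\pi_\theta$ is invariant for a Markov kernel $P_\theta$. With a constant stepsize, the recursion reads
$$
X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad \theta_{k+1}=\theta_k+\alpha\big(g(\theta_k,X_{k+1})+\xi_{k+1}\big). \tag{1}
$$

Hadavi, Mou, Samsonov and Wai (2026), henceforth HMSW, study (1) for Wasserstein-contractive kernels. Under their condition WD$^*$, the stationary mean of the iterates is within $\mathcal O(\alpha)$ of $\theta^*$. The mean is only one statistic of the run, which suggests the following question.

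> *How accurately does the run itself determine $\theta^*$?*

If the kernel does not depend on $\theta$, the recorded states can be reused to estimate $\bar g$ anywhere, and the stepsize plays no role. With decision dependence, $\bar g(\theta)$ describes what the environment would do if the decision were held at $\theta$ forever. A constant stepsize run keeps moving, so it is unclear what it reveals about this quantity.

We answer the question in the minimax sense. The table gives the answer for Gaussian $\xi_k$ and contraction factor $e^{-\lambda}$. Its middle column is exact up to a factor $1+o(1)$ as $\varepsilon\to0$ at fixed $\alpha$.

| Dependence of $P_\theta$ on $\theta$ | $\log n$ needed for error $\varepsilon$ | Best error from $\mathrm{poly}(1/\alpha)$ steps |
|---|---|---|
| Lipschitz in Wasserstein distance | $\frac{d}{2\lambda}\log^2(1/\varepsilon)$ | $\alpha^{1+o(1)}$ |
| Lipschitz, with WD$^*$ | $\frac{3d}{8\lambda}\log^2(1/\varepsilon)$ | $\alpha^{2+o(1)}$ |
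| Smooth of order $s$ | $\frac{d}{2s\lambda}\log^2(1/\varepsilon)$ | $\alpha^{s+o(1)}$ |

Our contributions are the following.

- We prove non-asymptotic upper and lower bounds for each row (Theorems 4.1 and 4.3). For $s\in\{1,2\}$ and large $n$, they match up to constants that depend on neither $n$ nor $\alpha$.
- Under WD$^*$, a single run of polynomial length gives error $\mathcal O(\alpha^2)$, and this is optimal up to one logarithm (Corollary 4.4).
- We locate the source of the difficulty. The rate is polynomial if $\theta\mapsto P_\theta$ is Lipschitz in total variation (Theorem 4.5). If $\xi_k\equiv0$, no estimator improves on the order $\alpha$ of HMSW in the worst case, even from an infinite run (Theorem 4.6).

**Related Work.** Most work on removing the bias uses Richardson–Romberg extrapolation. For decision-independent noise, see Dieuleveut et al. (2020), Huo et al. (2024) and Sheshukova et al. (2025). Nondifferentiable mean fields can have bias of order $\sqrt\alpha$ (Zhang et al., 2024; Zhang and Xie, 2026). For decision-dependent Markovian noise, Allmeier and Gast (2024) reach $\mathcal O(\alpha^2)$ with two stepsizes, a finite state space and four derivatives. These papers analyze particular estimators. Cutler et al. (2024) prove that averaged SA with decreasing stepsizes is locally minimax optimal when the decision-dependent noise has no memory.

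Our estimator borrows sequential importance weighting (Precup et al., 2000), its kernel version for continuous actions (Kallus and Zhou, 2018), and its truncation to a recent window (Hu and Wager, 2023). Hu and Wager obtain polynomial minimax rates under an overlap condition, which fails here because the target policy is a point mass. In functional and infinite-order regression, small-ball probabilities are known to cause subpolynomial rates, including rates of the form $\exp(-c\sqrt{\log n})$; see Mas (2012) and Hong and Linton (2020). Theorem 4.5 uses the sparse grids of Smolyak (1963). Theorem 4.6 is an instance of the classical loss of identifiability under feedback (Gustavsson et al., 1977).

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $B$ for the unit ball of $\mathbb R^d$, and $\mathsf U_h$ for the uniform density on $hB$. We set $g_\theta=g(\theta,\cdot)$, $\Delta_k=\theta_k-\theta^*$ and $\mathfrak F_k=\sigma(\theta_j,X_j:j\le k)$. The positive constants $c,C$ may change between lines. All constants depend only on the parameters $d,s,\rho,\mu,L,\sigma$ introduced below.

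## 2 Preliminaries and Problem Setup

Fix $\rho\in(0,1)$, $\mu,\sigma>0$ and $L\ge\max\{1,2\mu\}$. Put $\lambda=-\log(1-\rho)$. A *model* is a triple $(\mathbb X,g,P)$ that satisfies the next three assumptions.

**Assumption 2.1.** $\mathbb X$ is a compact metric space of diameter at most $L$, and
$$|g(\theta,x)-g(\theta',x')|\le L\big(|\theta-\theta'|+d_{\mathbb X}(x,x')\big).$$

**Assumption 2.2.** $W_1\big(P_\theta(x,\cdot),P_{\theta'}(x',\cdot)\big)\le(1-\rho)\,d_{\mathbb X}(x,x')+L|\theta-\theta'|$.

**Assumption 2.3.** $\langle\theta-\theta',\bar g(\theta)-\bar g(\theta')\rangle\le-\mu|\theta-\theta'|^2$, and the root satisfies $|\theta^*|\le L$.

Except in Theorem 4.6, the perturbation is nondegenerate.

**Assumption 2.4.** Each $\xi_{k+1}$ is independent of $(\mathfrak F_k,X_{k+1})$ and has the $\mathcal N(0,\sigma^2I)$ density $\phi$.

The Poisson equation $(I-P_\theta)\hat g_\theta=g_\theta-\bar g(\theta)$ is solved by $\hat g_\theta=\sum_{j\ge0}(P_\theta^jg_\theta-\bar g(\theta))$. We need the following facts, proved in Appendix A.

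**Lemma 2.5.** *In every model:*

1. *$\|P_\theta^jg_\theta-\bar g(\theta)\|_\infty\le L^2e^{-\lambda j}$ and $\mathrm{Lip}(\hat g_\theta)\le L/\rho$.*
2. *The mean field $\bar g$ is $C$-Lipschitz.*
3. *The function $H_\theta=P_\theta\hat g_\theta$ satisfies $\|H_\theta\|_\infty\le C$ and $\|H_\theta-H_{\theta'}\|_\infty\le C|\theta-\theta'|^{1/2}$.*

We consider three kinds of regularity in $\theta$.

- **The class $\mathcal M_s$, for an integer $s\ge1$.** For every $1$-Lipschitz $f$ and every $x$, the map $\theta\mapsto P_\theta f(x)$ is $C^{s-1}$, and its derivatives of orders $0,\dots,s-1$ are $L$-Lipschitz. Thus $\mathcal M_1$ contains all models.
- **The class $\mathcal M_{\rm WD}$.** We have $\mathrm{Lip}(g_\theta-g_{\theta'})\le L|\theta-\theta'|$, and there is a map $\Lambda_*:\mathbb X\to\mathbb R^{d\times d}$ such that, for all $\theta$,
$$
\big\|(P_\theta-P_{\theta^*})\hat g_{\theta^*}-\Lambda_*(\cdot)(\theta-\theta^*)\big\|_\infty\le L|\theta-\theta^*|^2. \tag{2}
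$$
- **The class $\mathcal M_{\rm TV}$.** For bounded measurable $f$, we have $\|(P_\theta-P_{\theta'})f\|_\infty\le L|\theta-\theta'|\,\|f\|_\infty$.

Inequality (2) is the remainder bound in WD$^*$. HMSW impose it only near $\theta^*$. It then extends to all $\theta$ with a larger constant, since both terms on the left are $\mathcal O(|\theta-\theta^*|)$.

The learner knows $\mathbb X$, $g$, $\alpha$ and the fixed parameters, but not the kernel. An estimator $\hat\theta_n$ is any measurable function of $(\theta_k,X_k)_{k\le n}$. The minimax error over a class $\mathcal M$ is
$$
R_{n,\alpha}(\mathcal M)=\sup_{\mathbb X,\,g}\ \inf_{\hat\theta_n}\ \sup_{P,\,\theta_0,\,X_0}\ \mathbb E|\hat\theta_n-\theta^*|,
$$
where $(\mathbb X,g,P)\in\mathcal M$ and $|\theta_0|\le L$. Throughout, $\alpha\le\alpha_0$ for a sufficiently small constant $\alpha_0\le1/2$.

### 2.1 Relation to Prior Works

Assumptions 2.1–2.3 are Lipschitz versions of the standing assumptions of HMSW, with $W_1$ in place of $W_2$. Assumption 2.4 is more restrictive than theirs, and Theorem 4.6 shows that some restriction of this kind is needed.

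Our upper bounds require neither a small sensitivity constant nor a unique stationary law for (1). The models in our lower bounds satisfy the $W_2$ assumptions, the conditional monotonicity and the sensitivity condition of HMSW. Adding those hypotheses therefore does not change the rates.

## 3 From the SA Process to Open-Loop Experiments

The iterates fluctuate at scale $\sqrt\alpha$, but the informative stretches of the run occur within $\mathcal O(\alpha)$ of the root. We first show that the run visits this smaller region often enough.

**Lemma 3.1.** *In every model, $\sup_k\mathbb E|\Delta_k|^2\le C(1+|\Delta_0|^2)$. Moreover, there are constants $A,C$ such that*
$$\mathbb P(|\Delta_m|\le A\alpha)\ge\alpha^{C}$$
*whenever $D\ge1$, $|\Delta_0|\le D$ and $m\ge C\alpha^{-1}\log(D/\alpha)$.*

Next we reduce estimation to an approximation problem. A *design* of depth $T$ is a bounded measurable function $w:(\mathbb R^d)^{T+1}\to\mathbb R$ that vanishes outside $B^{T+1}$. It is *$\varepsilon$-accurate* for $\mathcal M$ if, for every model in $\mathcal M$ and every $|\theta|\le L$,
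$$
\Big\|\int w(u)\,P_{\theta+\alpha u_T}\cdots P_{\theta+\alpha u_0}g_\theta\,du-\bar g(\theta)\Big\|_\infty\le\varepsilon+\frac\mu2|\theta-\theta^*|. \tag{3}
$$
Here $\theta+\alpha u_j$ is the decision at lag $j$. The integral is the response of the environment to decisions chosen without feedback.

**Proposition 3.2.** *Let $w$ be an $\varepsilon$-accurate design of depth $T$ for $\mathcal M\subset\mathcal M_1$. Then $R_{n,\alpha}(\mathcal M)\le C\varepsilon$ as soon as*
$$
\log n\ge\log(1+\|w\|_2^2)+C\big(T+\log(1/\alpha)+\log(1+1/\varepsilon)\big).
$$

**Proof Sketch.** We wait until the run comes within $\mathcal O(\alpha)$ of a candidate $\theta$, and reweight the next $T+1$ decisions by $w$ divided by their conditional densities. The division removes the feedback from states to decisions. The result has the mean appearing in (3) and second moment at most $C^{T+1}\|w\|_2^2$. We return the candidate with the smallest estimated mean field. The full proof is in Appendix B.

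## 4 Minimax Rates

### 4.1 Lipschitz and Smooth Kernels

For $t\ge1$, write $\ell_t=\sqrt{2s\lambda\log t/d}$.

**Theorem 4.1.** *For every $n\ge1$,*
$$R_{n,\alpha}(\mathcal M_s)\ge c\,\alpha^s(1+\ell_n)\,e^{-\ell_n}.$$
*There is a constant $\kappa$ such that, whenever $N=n\alpha^\kappa\ge1$,*
$$R_{n,\alpha}(\mathcal M_s)\le C\,\alpha^s(1+\ell_N)^{\max\{1,s/2\}}\,e^{-\ell_N}.$$

If $N\ge1$ and $\log n\ge\log^2(1/\alpha)$, then $\ell_n-\ell_N\le C$. In this range, for $s\in\{1,2\}$,
$$
R_{n,\alpha}(\mathcal M_s)\asymp\alpha^s\sqrt{\log n}\,\exp\Big(-\sqrt{2s\lambda\log n/d}\Big).
$$
The lower bound needs only a two-dimensional state.

**Example 4.2 (Fading memory of past errors).** Let $\mathbb X=[0,1]^2$ carry the maximum metric, and write $x=(v,y)$. Let $\psi:\mathbb R^d\to[0,1]$ be $C$-Lipschitz with $\psi(0)=0$. Let $\zeta_k$ be i.i.d. with a fixed $C^\infty$ density supported in $[1,2]$. For a small constant $b>0$ and a threshold $\eta\ge0$, set
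$$
v_{k+1}=(1-\rho)v_k+b\,\psi(\theta_k)\zeta_{k+1},\qquad y_{k+1}=(1-\rho)(\eta-v_k)_+,\qquad g(\theta,x)=-2\mu\theta+y\,e_1 .
$$
The first coordinate is an autoregression whose innovation vanishes at $\theta=0$. Holding the decision at $0$ drives $v_k$ below $\eta$, so the threshold moves the root by an amount of order $\eta$. The run cannot distinguish this model from the one with $\eta=0$ until $v_k<\eta$ occurs.

**Proof Sketch.** A deviation of size $r_j$ at lag $j$ causes an approximation error of order $e^{-\lambda j}r_j^s$. Accuracy $\alpha^se^{-\lambda J}$ therefore calls for $r_j\approx\alpha e^{-\lambda(J-j)/s}$ at every lag $j<J$. The run follows such a funnel with probability about $\exp(-\frac{d\lambda}{2s}J^2)$. Appendix C turns the funnel into a design. Appendix D shows, using Example 4.2, that waiting for it is necessary.

### 4.2 The Rate under Poisson–Gâteaux Regularity

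Condition WD$^*$ is a second-order condition, so one might expect the rate for $s=2$. At a fixed stepsize it behaves instead like $s=4/3$. Define
$$
\Phi(n,\alpha)=\alpha^{4/3}\exp\Big(-\sqrt{\tfrac{8\lambda}{3d}\log n+\tfrac49\log^2\alpha}\Big).
$$

**Theorem 4.3.** *For every $n\ge1$,*
$$R_{n,\alpha}(\mathcal M_{\rm WD})\ge c\,\frac{\Phi(n,\alpha)}{\log(1/\Phi(n,\alpha))}.$$
*There is a constant $\kappa$ such that, whenever $N=n\alpha^\kappa\ge1$,*
$$R_{n,\alpha}(\mathcal M_{\rm WD})\le C\sqrt{\log(eN)}\;\Phi(N,\alpha).$$

**Proof Sketch.** The Poisson solution sums the response over all lags, and WD$^*$ controls only this sum. For accuracy $\varepsilon$, it permits centered deviations of size $\sqrt\varepsilon$, but it gives no decay in the lag. Contraction permits deviations of size $\varepsilon e^{\lambda j}$ at lag $j$. The funnel thus has radii $\max\{\sqrt\varepsilon,\varepsilon e^{\lambda j}\}$. Its flat part costs $\frac d{4\lambda}\log^2(1/\varepsilon)$ in log-probability, and its widening part costs $\frac d{8\lambda}\log^2(1/\varepsilon)$. The full proof is in Appendices C and D.

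**Corollary 4.4.** *Fix $p\ge\kappa$ and let $n=\lceil\alpha^{-p}\rceil$. As $\alpha\to0$,*
$$
R_{n,\alpha}(\mathcal M_s)=\alpha^{s+o(1)},\qquad \frac{c_p\,\alpha^2}{\log(1/\alpha)}\le R_{n,\alpha}(\mathcal M_{\rm WD})\le C\alpha^2 .
$$

For the upper bounds, use only the first $\lceil\alpha^{-\kappa}\rceil$ steps. For the lower bounds, note that $\ell_n=o(\log(1/\alpha))$ and $\Phi(n,\alpha)\ge c_p\alpha^2$.

The stationary mean can be off by $\sqrt\alpha$ for Lipschitz models and by $\alpha$ in the setting of HMSW. In both cases, a run of polynomial length determines the root to the square of that scale, and to no higher power.

The lower bounds use only that each $\theta_k$, $k\ge1$, has a conditional density at most $C\alpha^{-d}$. They therefore also hold for adaptive stepsizes bounded below by $\alpha$, and hence for extrapolation of any order among such stepsizes.

### 4.3 The Roles of the Wasserstein Metric and the Perturbation

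**Theorem 4.5.** *There are constants $\gamma,\kappa>0$ such that $R_{n,\alpha}(\mathcal M_{\rm TV})\le C(n\alpha^\kappa)^{-\gamma}$.*

With coefficients that are Lipschitz in $\theta$, the total variation condition holds for finite state spaces, Metropolis–Hastings kernels and projected Langevin kernels. It also holds for clipped autoregressions whose Gaussian innovations have scale bounded below. Memoryless kernels have a polynomial rate too, by Proposition 3.2 with $T=0$ and $w=\mathsf U_h$. The subpolynomial rates thus require both memory and the weak continuity allowed by Assumption 2.2.

**Theorem 4.6.** *Let $\xi_k\equiv0$ and $d=\mu=1$, and let $L$ be a sufficiently large absolute constant. There is $b_0>0$ with the following property. For every $\alpha\in(0,1]$, the class $\mathcal M_{\rm WD}$ contains two models with the same $\mathbb X$ and $g$, with roots $0$ and $b_0\alpha$, under which $(\theta_k,X_k)_{k\ge0}$ has the same law from a common initial condition.*

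The two proofs are in Appendices C.3 and D.4.

## 5 Conclusion

A perturbed constant stepsize run determines the root exactly. For Wasserstein-contractive noise, however, extracting it takes quasi-polynomially many steps in the worst case, and the leading constant in the exponent is explicit. Logarithmic gaps remain in the error for $s\ge3$ and under WD$^*$. We have not optimized $\kappa$ or $\gamma$, and our estimator searches a grid, so it is not computationally efficient.

## Appendix A: Basic Properties

### A.1 Proof of Lemma 2.5

Assumption 2.2 gives, for Lipschitz $f$,
$$
\mathrm{Lip}(P_\theta f)\le e^{-\lambda}\mathrm{Lip}(f),\qquad\|(P_\theta-P_{\theta'})f\|_\infty\le L|\theta-\theta'|\,\mathrm{Lip}(f). \tag{A.1}
$$
Part 1 follows from the first bound, the diameter bound and $\pi_\theta(P_\theta^jg_\theta)=\bar g(\theta)$.

For linear operators $P,Q_0,\dots,Q_T$, we have the telescoping identity
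$$
Q_T\cdots Q_0f-P^{T+1}f=\sum_{j=0}^TP^{T-j}(Q_j-P)\,Q_{j-1}\cdots Q_0f. \tag{A.2}
$$
With (A.1), it shows that $\theta\mapsto P_\theta^jg_\theta(x)$ is $(L+L^2/\rho)$-Lipschitz. Letting $j\to\infty$ gives part 2. Part 1 bounds $H_\theta$, and
$$
\|H_\theta-H_{\theta'}\|_\infty\le C\sum_{j\ge1}\min\{|\theta-\theta'|,e^{-\lambda j}\}\le C|\theta-\theta'|^{1/2}.\qquad\square
$$

### A.2 Proof of Lemma 3.1

**Step 1: A controlled recursion.** Take deterministic gains $\gamma_k\in[0,1/2]$. Let $\mathbb Q$ be the law of the process with the same state transitions as (1) and with
$$\Delta_{k+1}=(1-\gamma_k)\Delta_k+\alpha\big(g(\theta_k,X_{k+1})+\xi_{k+1}\big).$$
Write $\beta_k=\gamma_k+\alpha$, and let $\mathbb E_k$ denote $\mathbb Q$-expectation given $\mathfrak F_k$. Following the Poisson equation method (Benveniste et al., 1990), put $Y_k=\Delta_k+\alpha H_{\theta_k}(X_k)$. Then
$$
Y_{k+1}=F_k+\alpha M_{k+1}+\alpha E_{k+1},
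$$
where
$$
\begin{aligned}
F_k&=(1-\gamma_k)Y_k+\alpha\bar g(\theta^*+Y_k),\\
M_{k+1}&=\hat g_{\theta_k}(X_{k+1})-H_{\theta_k}(X_k)+\xi_{k+1},\\
E_{k+1}&=(H_{\theta_{k+1}}-H_{\theta_k})(X_{k+1})+\gamma_kH_{\theta_k}(X_k)+\bar g(\theta_k)-\bar g(\theta^*+Y_k).
\end{aligned}
$$

By Assumption 2.3 and Lemma 2.5, $|F_k|^2\le(1-c_0\beta_k)|Y_k|^2$ for small $\alpha$, with $c_0=\min\{1,\mu/2\}$. Also $\mathbb E_kM_{k+1}=0$, $\mathbb E_k|M_{k+1}|^2\le C$ and $|E_{k+1}|\le C$. Since $\mathbb E_k|\theta_{k+1}-\theta_k|\le C\beta_k(1+|Y_k|)$, Lemma 2.5(3) gives
$$\mathbb E_k|E_{k+1}|^2\le C\beta_k(1+|Y_k|).$$
Young's inequality then yields
$$2\alpha|F_k|\,\mathbb E_k|E_{k+1}|\le\tfrac{c_0}2\beta_k|Y_k|^2+C\alpha^2(1+|Y_k|^2).$$
For small $\alpha$, the quantity $V_k=\mathbb E_{\mathbb Q}|Y_k|^2$ therefore satisfies
$$
V_{k+1}\le(1-c_1\beta_k)V_k+C_1\alpha^2,\qquad c_1=c_0/4. \tag{A.3}
$$
Taking $\gamma_k\equiv0$ proves the first claim.

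**Step 2: Steering to the root.** Let $k_0=m-\lceil1/\alpha\rceil$, and take $\gamma_k=0$ for $k<k_0$. By (A.3) and the lower bound on $m$, we have $V_{k_0}\le C\alpha$.

For $k_0\le k\le m$, put $i_k=m-k+4/c_1$ and $\gamma_k=2/(c_1i_k)\le1/2$. Choose a constant $C_2\ge C_1$ with $V_{k_0}\le C_2\alpha^2i_{k_0}$. Since $(1-2/i)C_2i+C_1\le C_2(i-1)$, induction gives $V_k\le C_2\alpha^2i_k$. Hence $\mathbb E_{\mathbb Q}|\Delta_k|^2\le C\alpha^2i_k$. For a large constant $A$, the event $\mathcal E=\{|\Delta_m|\le A\alpha\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

**Step 3: Change of measure.** The laws $\mathbb Q$ and $\mathbb P$ differ only in the means of their Gaussian steps. Up to time $m$,
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{k=k_0}^{m-1}\frac{\gamma_k^2\,\mathbb E_{\mathbb Q}|\Delta_k|^2}{2\sigma^2\alpha^2}\le C\sum_{k=k_0}^{m-1}\frac1{i_k}\le C\log(1/\alpha).
$$
The data processing inequality gives $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Thus $\mathbb P(\mathcal E)\ge\alpha^C$. $\square$

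## Appendix B: Proof of Proposition 3.2

We may assume $\varepsilon\le1$, since otherwise the estimator $0$ suffices.

**Step 1: The estimator.** Take $A$, the smallest admissible $m$, and $p=\alpha^C$ from Lemma 3.1 with $D=\varepsilon^{-1/2}$. Split the run into $n_b=\lfloor n/\tau\rfloor$ blocks of length $\tau=m+T+2$, and set $t_i=i\tau+m$ for $0\le i<n_b$. Let $\mathcal G\subset LB$ be a $\min\{\alpha,\varepsilon\}$-net of $LB$ with $|\mathcal G|\le C(\alpha\varepsilon)^{-d}$.

For $\theta\in\mathcal G$, define
$$
I_i=\mathbf 1\{|\theta_{t_i}-\theta|\le(A+1)\alpha\},\qquad U_{i,j}=\frac{\theta_{t_i+T+1-j}-\theta}{\alpha},
$$
$$
Z_i=I_i\,\frac{w(U_{i,0},\dots,U_{i,T})}{\prod_{k=t_i+1}^{t_i+T+1}\phi(\xi_k)}\;g(\theta,X_{t_i+T+2}).
$$
These quantities are observable, because (1) determines $\xi_k$ from the run.

Call $\theta$ *retained* if $\sum_iI_i\ge pn_b/4$, and then set $\widehat G(\theta)=\sum_iZ_i/\sum_iI_i$. Let $\hat\theta_n$ minimize $|\widehat G|$ over the retained points. If there are none, let $\hat\theta_n=0$.

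**Step 2: Mean and variance.** Given $(\mathfrak F_{k-1},X_k)$, the variable $(\theta_k-\theta)/\alpha$ has a positive density, whose value at the realized point is $\phi(\xi_k)$. Write out the joint law of the decisions and states after $X_{t_i+1}$ and cancel these densities. For any design $F$ of depth $T$ and bounded $f$, this gives
$$
\mathbb E\Big[\frac{F(U_i)\,f(X_{t_i+T+2})}{\prod_k\phi(\xi_k)}\,\Big|\,\mathfrak F_{t_i},X_{t_i+1}\Big]=\int F(u)\,P_{\theta+\alpha u_T}\cdots P_{\theta+\alpha u_0}f(X_{t_i+1})\,du. \tag{B.1}
$$
With $(F,f)=(w,g_\theta)$, condition (3) yields
$$\big|\mathbb E[Z_i\mid\mathfrak F_{t_i}]-I_i\bar g(\theta)\big|\le I_i\big(\varepsilon+\tfrac\mu2|\theta-\theta^*|\big).$$

If $Z_i\ne0$, then $\theta_{t_i},\dots,\theta_{t_i+T+1}$ all lie within $(A+1)\alpha$ of $\theta$. By (1), each $\xi_k$ in the product then satisfies $|\xi_k|\le C$, so $\phi(\xi_k)\ge c$. Applying (B.1) with $(F,f)=(w^2,1)$ gives
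$$\mathbb E|Z_i|^2\le V:=C^{T+1}\|w\|_2^2.$$

The variables $Z_i-\mathbb E[Z_i\mid\mathfrak F_{t_i}]$ are martingale differences. Apply Chebyshev's inequality to their sum at level $\varepsilon pn_b/4$, and take a union bound over $\mathcal G$. Outside an event of probability $16|\mathcal G|V/(\varepsilon^2p^2n_b)$, every retained point satisfies
$$
|\widehat G(\theta)-\bar g(\theta)|\le2\varepsilon+\tfrac\mu2|\theta-\theta^*|. \tag{B.2}
$$

**Step 3: A point near the root is retained.** Let $\theta^\circ\in\mathcal G$ be nearest to $\theta^*$. By Lemma 3.1 and Markov's inequality, at least half of the blocks start with $|\Delta_{i\tau}|\le D$, except with probability $C\varepsilon$. For each such block, the indicator for $\theta^\circ$ satisfies $\mathbb E[I_i\mid\mathfrak F_{i\tau}]\ge p$.

The martingale $\sum_i(I_i-\mathbb E[I_i\mid\mathfrak F_{i\tau}])$ has second moment at most $n_b$. Hence $\theta^\circ$ is retained except with probability $C\varepsilon+16/(p^2n_b)$.

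**Step 4: Conclusion.** The hypothesis on $n$ ensures $n_b\ge(1+|\mathcal G|V)/(\varepsilon^3p^2)$, so the exceptional events have total probability at most $C\varepsilon$. Outside them, (B.2) and $|\bar g(\theta)|\ge\mu|\theta-\theta^*|$ give
$$
\tfrac\mu2|\hat\theta_n-\theta^*|\le|\widehat G(\hat\theta_n)|+2\varepsilon\le|\widehat G(\theta^\circ)|+2\varepsilon\le C\varepsilon .
$$
On the exceptional events, the error is at most $2L$. $\square$

## Appendix C: Upper Bounds

### C.1 Upper bound in Theorem 4.1

**Step 1: Kernels with total mass close to one.** Let $q=\min\{s,2\}$. Choose polynomials $p_\beta$ on $B$, extended by zero, with $\int u^{\beta'}p_\beta=\mathbf 1\{\beta=\beta'\}$ for multi-indices of degree less than $s$. For $h\in(0,1]$, set
$$
K_h=\mathsf U_h-\sum_{2\le|\beta|<s}h^{|\beta|}\Big(\int u^\beta\,\mathsf U_1\Big)p_\beta .
$$
Then $\int K_h=1$, the moments of orders $1,\dots,s-1$ vanish, and
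$$
\|K_h\|_1\le1+C_0h^q,\qquad\int|u|^s|K_h|\le Ch^q,\qquad\|K_h\|_2^2\le Ch^{-d}.
$$
The first bound prevents errors from growing exponentially along the window.

**Step 2: The design.** Fix an integer $J\ge1$ and put $T=J+\lceil s\log(1/\alpha)/\lambda\rceil$. Fix a constant $h_*\in(0,1]$ with $C_0h_*^q\le\lambda/2$. Set
$$
(r_j,h_j)=\begin{cases}\big(e^{-\lambda(J-j)/s},\ J^{-1/q}\big),&j<J,\\ (1,\ h_*),&j\ge J.\end{cases}
$$
Let $w(u)=\prod_{j=0}^Tr_j^{-d}K_{h_j}(u_j/r_j)$. The integral in (3) equals $Q_T\cdots Q_0g_\theta$, where $Q_j=\int K_{h_j}(u)P_{\theta+\alpha r_ju}\,du$. Taylor's formula and (A.1) give
$$
\|(Q_j-P_\theta)f\|_\infty\le C(\alpha r_j)^sh_j^q\,\mathrm{Lip}(f),\qquad\mathrm{Lip}(Q_jf)\le(1+C_0h_j^q)e^{-\lambda}\,\mathrm{Lip}(f).
$$

Hence $\mathrm{Lip}(Q_{j-1}\cdots Q_0g_\theta)\le Ce^{-\lambda j+\lambda(j-J)_+/2}$. Apply (A.2) with $P=P_\theta$. Each term with $j<J$ is at most $C\alpha^se^{-\lambda J}/J$, and the other terms sum to at most $C\alpha^se^{-\lambda J}$. By Lemma 2.5(1) and the choice of $T$, the design is $C\alpha^se^{-\lambda J}$-accurate.

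**Step 3: The sample size.** We have $\|w\|_2^2\le C^{T+1}\prod_{j<J}(r_jh_j)^{-d}$. Proposition 3.2 therefore applies when
$$
\log n\ge\frac{d\lambda}{2s}J^2+\frac dq\,J\log J+CJ+C\log(1/\alpha).
$$
For large constants $\kappa$ and $C_3$, this holds for $J=1$. It also holds for every $J$ with $\lambda J+\frac sq\log J+C_3\le\ell_N$, as one sees by squaring. Take the largest such $J$, or $J=1$ if there is none. In either case $e^{-\lambda J}\le C(1+\ell_N)^{s/q}e^{-\ell_N}$, and $s/q=\max\{1,s/2\}$. $\square$

### C.2 Upper bound in Theorem 4.3

Fix an integer $J\ge1$. Put $a=\lfloor\log(1/\alpha)/\lambda\rfloor$ and $\delta=\alpha e^{-\lambda J}$, and define
$$
r_j=\exp\big(-\lambda\min\{J,(2J+a-j)_+\}\big).
$$
Summing the exponents gives
$$
\sum_{j\ge0}\log(1/r_j)=\lambda\big(\tfrac32J^2+aJ+\tfrac12J\big). \tag{C.1}
$$
Take $T=2J+2a$ and $w(u)=\prod_{j=0}^T\mathsf U_{r_j}(u_j)$. The operators $Q_j=\int\mathsf U_{r_j}(u)P_{\theta+\alpha u}\,du$ are Markov kernels that contract by $e^{-\lambda}$. Let $\bar\pi$ be the invariant law of $Q_0$.

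**Step 1: The design approximates $\bar\pi$.** We have $Q_j=Q_0$ for $j\le J+a$. For larger $j$, $\|(Q_j-Q_0)f\|_\infty\le2L\alpha r_j\,\mathrm{Lip}(f)$. Thus (A.2) with $P=Q_0$ gives
$$
\|Q_T\cdots Q_0g_\theta-\bar\pi(g_\theta)\|_\infty\le C\alpha\sum_{j>J+a}r_je^{-\lambda j}+Ce^{-\lambda T}\le CJ\delta^2 .
$$

**Step 2: Comparison of $\bar\pi$ with $\pi_\theta$.** Write $\Delta=\theta-\theta^*$. We claim that
$$
|\bar\pi(g_\theta)-\bar g(\theta)|\le C\delta^2+C\sqrt\delta\,|\Delta|. \tag{C.2}
$$
By (A.1) and (A.2), $W_1(\bar\pi,\pi_\theta)\le C\delta$. This proves (C.2) when $|\Delta|\ge\sqrt\delta$, so assume $|\Delta|<\sqrt\delta$.

The condition on $g$ in $\mathcal M_{\rm WD}$ gives $|(\bar\pi-\pi_\theta)(g_\theta-g_{\theta^*})|\le C\delta|\Delta|$. It remains to treat $g_{\theta^*}$. If $\pi'$ is invariant for a kernel $P'$, the Poisson equation gives, as in HMSW,
$$\pi'(g_{\theta^*})=\pi'\big((P'-P_{\theta^*})\hat g_{\theta^*}\big).$$
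Apply this to $Q_0$ and to $P_\theta$, and use (2) and the symmetry of $\mathsf U_{r_0}$. We obtain
$$
(\bar\pi-\pi_\theta)(g_{\theta^*})=(\bar\pi-\pi_\theta)(\Lambda_*)\,\Delta+\mathcal O(|\Delta|^2+\delta^2).
$$

For a unit vector $e$ and $t>0$, (2) shows that $\Lambda_*e$ is uniformly within $Lt$ of $t^{-1}(P_{\theta^*+te}-P_{\theta^*})\hat g_{\theta^*}$. The latter function is $C/t$-Lipschitz. Hence $|(\bar\pi-\pi_\theta)(\Lambda_*)|\le C(t+\delta/t)$. Taking $t=\sqrt\delta$ and using $|\Delta|^2\le\sqrt\delta|\Delta|$ proves (C.2).

Since $\delta\le\alpha_0$, we may assume $C\sqrt\delta\le\mu/2$. The design is therefore $CJ\delta^2$-accurate.

**Step 3: The sample size.** For $t\ge1$, let $x_t\ge0$ solve
$$
\tfrac32d\lambda\,x_t^2+d\,x_t\log(1/\alpha)=\log t. \tag{C.3}
$$
Solving the quadratic shows that $\alpha^2e^{-2\lambda x_t}=\Phi(t,\alpha)$.

By (C.1), Proposition 3.2 applies when
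$$\log n\ge d\lambda\big(\tfrac32J^2+aJ\big)+CJ+C\log(1/\alpha).$$
For large constants $J_0$ and $\kappa$, this holds with $J=\max\{1,\lfloor x_N\rfloor-J_0\}$. Then $\delta^2\le C\Phi(N,\alpha)$ and $J\le C\sqrt{\log(eN)}$. $\square$

### C.3 Proof of Theorem 4.5

Put $D_0=\mathsf U_1$, and $D_i=\mathsf U_{2^{-i}}-\mathsf U_{2^{1-i}}$ for $i\ge1$. The operators $A_i=\int D_i(u)P_{\theta+\alpha u}\,du$ have norm at most $3L2^{-i}$ on bounded functions, and $\sum_iA_i=P_\theta$.

For an integer $M$, take
$$w(u)=\sum_{i_0+\dots+i_T\le M}\ \prod_{j=0}^TD_{i_j}(u_j).$$
Expanding $P_\theta^{T+1}=(\sum_iA_i)^{T+1}$ shows that the integral in (3) differs from $P_\theta^{T+1}g_\theta$ by at most
$$
C\sum_{i_0+\dots+i_T>M}(3L)^{T+1}2^{-(i_0+\dots+i_T)}\le C^{T+1}2^{-M/2}.
$$
If $M$ is a large constant multiple of $T+1$, the design is $Ce^{-\lambda T}$-accurate.

The sum defining $w$ has at most $2^{M+T+1}$ terms, and $\|D_i\|_2\le C2^{di/2}$. Thus $\|w\|_2\le C^{T+1}$. Proposition 3.2 gives error $Ce^{-\lambda T}$ whenever $n\alpha^\kappa\ge C^{T+1}$. Take the largest such $T$, or use the estimator $0$ if there is none. $\square$

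## Appendix D: Lower Bounds

### D.1 Properties of Example 4.2

Take $b\le\rho/2$ and $\eta\le\min\{1,\mu\}$, so that the state stays in $[0,1]^2$. When two copies use the same $\zeta$, the transition contracts pathwise by $1-\rho$ and is $Cb$-Lipschitz in $\theta$. For small $b$, Assumption 2.2 holds, even in $W_2$ and with arbitrarily small sensitivity. The next value of $y$ does not depend on $\theta$, so $\theta\mapsto P_\theta g_\theta(x)$ is strongly monotone, as HMSW require.

The mean field is
$$
\bar g(\theta)=-2\mu\theta+(1-\rho)\,\mathbb E\big(\eta-b\psi(\theta)Z\big)_+\,e_1,\qquad Z=\sum_{j\ge0}(1-\rho)^j\zeta_j\le2/\rho .
$$
For small $b$, the second term is $\mu$-Lipschitz. Since $|\bar g(0)|=(1-\rho)\eta$, Assumption 2.3 holds and
$$\frac{(1-\rho)\eta}{3\mu}\le|\theta^*|\le\frac\eta\mu .$$

Start the models with thresholds $0$ and $\eta$ from $\theta_0=e_1$ and $X_0=(1,0)$, with the same $\zeta_k$ and $\xi_k$. The two runs coincide through time $n$ unless $v_k<\eta$ for some $k<n$. When they coincide, the two estimation errors sum to at least the distance between the roots. If both models lie in $\mathcal M$, this two-point argument gives
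$$
n\,\sup_k\mathbb P_0(v_k<\eta)\le\tfrac12\quad\Longrightarrow\quad R_{n,\alpha}(\mathcal M)\ge c\,\eta, \tag{D.1}
$$
where $\mathbb P_0$ refers to threshold $0$.

We also use that, for $k\ge1$, the conditional density of $\theta_k$ given $\mathfrak F_{k-1}$ is at most $C\alpha^{-d}$.

### D.2 Lower bound in Theorem 4.1

**Step 1: Smoothness.** Take $\psi(\theta)=|\theta|^s(1+|\theta|^2)^{-s/2}$. Away from $0$, we have $|D^i\psi|\le C\psi|\theta|^{-i}$ for $i\le s$.

For a $1$-Lipschitz function $f$ on $\mathbb R$, let $F(t)=\mathbb Ef(t\zeta)$, and let $p_\zeta$ be the density of $\zeta$. For $t>0$,
$$F'(t)=\int f'(z)\,z\,t^{-2}p_\zeta(z/t)\,dz.$$
Differentiating under the integral gives $|F^{(i)}(t)|\le Ct^{1-i}$ for $1\le i\le s$. By the chain rule,
$$|D^i_\theta F(b\psi(\theta))|\le Cb\,\psi(\theta)|\theta|^{-i}\le Cb\qquad(\theta\ne0,\ 1\le i\le s).$$
For $i<s$, these derivatives tend to $0$ at the origin. Hence $F(b\psi(\cdot))$ is $C^{s-1}$, with $Cb$-Lipschitz derivatives of orders $0,\dots,s-1$.

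Each map $\theta\mapsto P_\theta f(x)$ with $f$ $1$-Lipschitz on $\mathbb X$ has this form. For small $b$, the models therefore lie in $\mathcal M_s$.

**Step 2: A small-ball bound.** Put $z_k=\min\{1,|\theta_k|^s\}$ for $k\ge1$, and $z_k=1$ for $k\le0$. Let $b'=2^{-s/2}b$. Since $v_0=1$ and $b'\le\rho$,
$$v_k\ge b'\sum_{j\ge0}e^{-\lambda j}z_{k-1-j}.$$
For all $t>0$ and all integers $k$, with $\mathfrak F_k$ trivial for $k<0$, the density bound gives
$$
\mathbb E[e^{-tz_k}\mid\mathfrak F_{k-1}]\le C\alpha^{-d}t^{-d/s}+e^{-t}\le C(t\alpha^s)^{-d/s}.
$$

Take $\eta=b'J\alpha^se^{-\lambda J}$, which is admissible for small $b$ because $\eta\le b/\lambda$. Set $t_j=\alpha^{-s}e^{\lambda(J-j)}$. The event $v_k<\eta$ implies $\sum_{j<J}t_jz_{k-1-j}<J$. Markov's inequality and successive conditioning give
$$
\mathbb P_0(v_k<\eta)\le e^J\prod_{j<J}Ce^{-d\lambda(J-j)/s}\le\exp\Big(CJ-\frac{d\lambda}{2s}J^2\Big).
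$$

**Step 3: Choice of $J$.** Let $J=\lceil\ell_n/\lambda\rceil+J_0$. Then $\frac{d\lambda}{2s}J^2\ge\log n+\frac{d\lambda}{2s}J_0J$, so (D.1) applies for a large constant $J_0$. Finally, $\eta\ge c\alpha^s(1+\ell_n)e^{-\ell_n}$. $\square$

### D.3 Lower bound in Theorem 4.3

Use $a$, $\delta$ and $r_j$ from Appendix C.2, and take
$$
\psi(\theta)=\min\{1,(|\theta|-\delta)_+\},\qquad\eta=\frac{b\,\delta^2}{\log(e/\delta)} .
$$

**Step 1: Verification of WD$^*$.** For small $b$ we have $|\theta^*|\le\delta/2$, so $\psi(\theta^*)=0$ and $2\mu\theta^*=(1-\rho)\eta e_1$. Under $P_{\theta^*}$, the state evolves deterministically, and
$$
\hat g_{\theta^*}(v,y)=\Big(y-(1-\rho)\eta-(1-\rho)\sum_{k\ge0}\min\{\eta,e^{-\lambda k}v\}\Big)e_1 .
$$
The next value of $y$ does not depend on $\theta$. Hence, for all $\theta$,
$$
\|(P_\theta-P_{\theta^*})\hat g_{\theta^*}\|_\infty\le C\eta\log(e/\eta)\le Cb\big(3+\log(1/b)\big)\delta^2\le\delta^2/4
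$$
when $b$ is small. The left side vanishes for $|\theta-\theta^*|\le\delta/2$, so (2) holds with $\Lambda_*=0$. For threshold $0$, the left side vanishes identically. Since $g_\theta-g_{\theta'}$ is constant in $x$, both models lie in $\mathcal M_{\rm WD}$.

**Step 2: A small-ball bound.** We have $\eta\le b\alpha e^{-\lambda(2J+a)}$. Suppose $v_k<\eta$. Since $v_k\ge e^{-\lambda k}$, this forces $k>2J+a$. Since $v_k\ge be^{-\lambda j}\psi(\theta_{k-1-j})$, it also forces
$$|\theta_{k-1-j}|\le\delta+\alpha e^{-\lambda(2J+a-j)}\le2\alpha r_j\qquad(0\le j<2J+a).$$
Successive conditioning and (C.1) give
$$
\mathbb P_0(v_k<\eta)\le\prod_{j<2J+a}Cr_j^d\le\exp\Big(C(J+a)-d\lambda\big(\tfrac32J^2+aJ\big)\Big).
$$

**Step 3: Choice of $J$.** Take $J=\lceil x_n\rceil+J_0$, with $x_n$ from (C.3) and $J_0\ge1$. Then
$$d\lambda\big(\tfrac32J^2+aJ\big)\ge\log n+d\lambda J_0(J/2+a).$$
For a large constant $J_0$, (D.1) applies. Since $\delta^2\asymp\Phi(n,\alpha)$, the bound follows. $\square$

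### D.4 Proof of Theorem 4.6

Fix $\beta\in(0,1]$ and put $b_0=\beta(1-\rho)/4$. Let $\mathbb X=[-2,2]\times\{\pm1\}\times[-1,1]$, with points $(t,S,y)$ and metric $\beta|t-t'|+|S-S'|+|y-y'|$. Let $g(\theta,x)=-\theta+S+y$.

Fix a smooth $1$-Lipschitz map $\Pi:\mathbb R\to[-2,2]$ that has bounded second derivative and equals the identity on $[-1,1]$. For $b\in\{0,b_0\}$, the next state consists of a fresh fair sign $S^+$ and
$$
t^+=\Pi(\theta),\qquad y^+=b\,\big[\alpha+S\big((1-\alpha)t-\Pi(\theta)\big)\big].
$$

**The assumptions hold.** We have $|y^+|\le4b\le1$. With a common sign $S^+$, the transition contracts by $\max\{4b,b/\beta\}\le1-\rho$. Its sensitivity in $\theta$ is at most $\beta+b$, which can be made arbitrarily small.

For fixed $\theta$, the stationary law has $t=\Pi(\theta)$ and a centered sign $S$. Hence $\bar g(\theta)=-\theta+b\alpha$ and $\theta^*=b\alpha$. Also $P_\theta P_{\theta^*}g_{\theta^*}=0$ for every $\theta$, so
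$$P_\theta\hat g_{\theta^*}=P_\theta g_{\theta^*}=bS\big((1-\alpha)t-\Pi(\theta)\big).$$
This gives (2), with $\pi_{\theta^*}(\Lambda_*)=0$.

**The runs coincide.** Start from $\theta_0=1$ and $X_0=(1,1,0)$. We claim that, for all $k$,
$$y_k=0,\qquad|t_k|\le1,\qquad\theta_k=(1-\alpha)t_k+\alpha S_k.$$
These relations hold at $k=0$. If they hold at $k$, then $|\theta_k|\le1$, so $t_{k+1}=\theta_k$ and $y_{k+1}=b(\alpha-\alpha S_k^2)=0$. Recursion (1) then gives $\theta_{k+1}=(1-\alpha)t_{k+1}+\alpha S_{k+1}$. The run therefore does not depend on $b$. $\square$
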